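# EXACT $L_p$-RISK OF MULTIVARIATE DENSITY ESTIMATES WITHOUT TAIL CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Densities on $R^m$ whose partial derivatives of order $M$ are bounded in $L_q$ norm are estimated under $L_p$ loss, with no condition on support or tails. When $p>1$ and $p(M+m/q)<2M+m$, the minimax risk is shown to be asymptotic to a constant times a power of $n$. The constant is characterized, though not in closed form, by a Poisson problem. For each $p$, one estimator attains it for all such $M$, $q$ and all radii. For $1<q=p<2$, kernel estimators fail to attain it if $M\ge3$, and for every $M$ they lose a factor which tends to 2 as $p\downarrow1$.

*AMS subject classification:* Primary 62G07; Secondary 62C20.

*Key words and phrases:* Density estimation, kernel method, exact minimax constant, sharp adaptation, Poisson process.

## 1. Introduction

The best rate of convergence of a density estimate is known in many problems. The best constant is known in few, although it is needed to compare two methods having the same rate.

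Let $X_1,\dots,X_n$ be independent observations from a probability density function (pdf) $f$ on $R^m$. By a kernel estimator we mean

$$\hat f(x)=n^{-1}\sum_{i=1}^nK_n(x-X_i),\tag{1.1}$$

where $K_n$ is any nonrandom function in $L_p$. This includes all deterministic bandwidths and signed kernels of all orders. Ahmad [1] studied the $L_p$-consistency of the kernel method. He also sought its rate when the derivatives of order $M$ lie in $L_p$ and nothing is assumed about the tails.

For an integer $M\ge1$ and $1\le q\le\infty$, let $|f|_{M,q}$ be the $L_q$ norm of the Euclidean length of $\nabla^Mf=(D^\alpha f)_{|\alpha|=M}$, the derivatives being weak ones. Let $\mathcal F(M,q,L)$ be the set of pdf's with $|f|_{M,q}\le L$, and put

$$R_n(M,q,L)=\inf_{\tilde f}\ \sup_{f\in\mathcal F(M,q,L)}\mathrm E\|\tilde f-f\|_p^p,\tag{1.2}$$

the infimum being over all estimators. We work in the range

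$$p>1,\qquad p(M+m/q)<2M+m,\tag{1.3}$$

which Goldenshluger and Lepski [11] call the tail zone. It is $1<p<2$ under Ahmad's hypothesis $q=p$, and $1<p<2+m/M$ in the Hölder case $q=\infty$. Write

$$\kappa=M+m-m/q,\qquad a=m(p-1),\qquad w=a/\kappa,\qquad s=(p-1)M/\kappa .$$

The exponent stated in Theorem 3 of [1] is free of $m$ and $p$, but the minimax exponent is not. For $q=p<2$ the order of $R_n$ is $n^{-s}$, and kernel estimators attain this order; see Bretagnolle and Huber [4], Hasminskii and Ibragimov [12], and, for adaptation, Goldenshluger and Lepski [10]. For other $q$ the same order, up to logarithmic factors and for bounded densities, was obtained by Juditsky and Lambert-Lacroix [14], Reynaud-Bouret, Rivoirard and Tuleau-Malot [19], and in [11].

Exact constants are known for Sobolev classes with $p=q=2$, see Efroimovich and Pinsker [8], Schipper [21] and Dalelane [5], and for Hölder classes with $p=\infty$, see Korostelev and Nussbaum [15]. There the problem is asymptotically Gaussian and linear smoothing attains the constant. In the range (1.3) the hardest densities spread out as $n$ grows, so that a smoothing window holds a bounded number of observations, and the Gaussian approximation is lost. We know of no published exact constant in this range.

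**DEFINITION 1.1.** A sequence of estimators is *$L_p$-efficient* on $\mathcal F(M,q,L)$ if the ratio of its maximal risk on that class to $R_n(M,q,L)$ tends to one.

The paper has three aims. In Section 2 we prove that $n^sR_n$ converges under (1.3), and characterize the limit. In Section 3 we construct, for given $p$, one estimator which is $L_p$-efficient on all classes satisfying (1.3). The main step is an oracle inequality in $L_p$ with leading constant one. In Section 4 we take $1<q=p<2$. We show that the kernel method is not $L_p$-efficient if $M\ge3$, and we find its loss of efficiency as $p\downarrow1$ for every $M$.

The letters $C$ and $c$, possibly with numerical subscripts, denote positive constants which may change from line to line. They never depend on the sample size or the unknown density.

## 2. The exact minimax risk

Let $R_N^*$ be defined as in (1.2), but with a Poisson sample size of mean $N>0$.

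**THEOREM 1.** *Assume (1.3). Then*

$$c_*=\sup_{N>0}N^sR^*_N(M,q,1)$$

*is finite, and for every $L>0$,*

$$\lim_{n\to\infty}n^sR_n(M,q,L)=c_*L^w .\tag{2.1}$$

*Moreover $c_*\ge(s/e)^sG>0$, where $G=\sup\{\|f\|_p^p:f\in\mathcal F(M,q,1)\}$.*

We first change the scale. In the Poisson model the points $X_i/h$ form a Poisson process $\Pi$ with intensity

$$\lambda(x)=Nh^mf(hx).\tag{2.2}$$

We have $|\lambda|_{M,q}=Nh^\kappa|f|_{M,q}$, and $p$th powers of $L_p$ distances are multiplied by $N^ph^a$. For $h=h_*=(LN^{1-1/q})^{-1/\kappa}$, the class $\mathcal F(M,q,L)$ is mapped onto

$$\mathcal L_N=\Big\{\lambda\ge0:\ \int\lambda=N,\ |\lambda|_{M,q}\le N^{1/q}\Big\}.$$

For $h\le h_*$ it is mapped into $\mathcal L_N$. Let $\rho(N)$ be the minimax value of $\mathrm E\|\tilde\lambda-\lambda\|_p^p$ on $\mathcal L_N$. Then

$$R_N^*(M,q,L)=L^wN^{-s}\rho(N)/N.\tag{2.3}$$

A change of scale also gives $R_n(M,q,L)=L^wR_n(M,q,1)$.

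We shall use the standard Sobolev inequality

$$\sum_{|\alpha|\le M}\|D^\alpha\lambda\|_{L_q(Q^*)}\le C\Big(\|\nabla^M\lambda\|_{L_q(Q^*)}+\int_Q|\lambda|\Big)\tag{2.4}$$

for concentric cubes $Q\subset Q^*$ of given sizes. Summing over unit cubes shows that all derivatives of order at most $M$ are bounded in $L_q$ on $\mathcal F(M,q,L)$.

Put $u=p-w$ and $v=1-w/q$. Then $u-v=s>0$, and $v-s=1-(p-1)(M+m/q)/\kappa$ is positive by (1.3). Since also $s\le p-1$, we have

$$0<v<u<2v,\qquad s<p/2.\tag{2.5}$$

Fix an integer $k\ge M$. Let $\mathcal D_j$, $j\in Z$, be the family of dyadic cubes of side $2^j$. Let $P_j$ be the orthogonal projection onto the functions which are polynomials of degree less than $k$ on each cube of $\mathcal D_j$. As in Alpert [2], let $\psi$ be a vector whose entries form an orthonormal basis of the range of $P_{-1}-P_0$ on the unit cube. Let $\psi_Q$ be its transfer to $Q$ by translation and dilation, with no change of height. Put

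$$\Lambda_Q=\int_Q\lambda,\qquad d_Q=\int\psi_Q\lambda .$$

The function $\psi$ is bounded and orthogonal to polynomials of degree less than $M$. By the Poincaré and Hölder inequalities, $|d_Q|\le C2^{j\kappa}\|\nabla^M\lambda\|_{L_q(Q)}$ for $Q\in\mathcal D_j$. Thus for $\lambda\in\mathcal L_N$,

$$|d_Q|\le C\Lambda_Q,\qquad \|(d_Q)_{Q\in\mathcal D_j}\|_{\ell_q}\le C2^{j\kappa}N^{1/q}.\tag{2.6}$$

For any array $y=(y_Q)$ the triangle inequality gives

$$\Big\|\sum_Q|Q|^{-1}y_Q\cdot\psi_Q\Big\|_p\le C[y],\qquad [y]=\sum_j\Big(2^{-ja}\sum_{Q\in\mathcal D_j}|y_Q|^p\Big)^{1/p}.\tag{2.7}$$

For fixed $N$, interpolation in (2.6) bounds the $\ell_p$ norm of level $j$ of $d$ by a multiple of $\min(1,2^{j\kappa\vartheta})$. Here $\vartheta=(1-1/p)/(1-1/q)$ if $p\le q$, and $\vartheta=1$ otherwise. In both cases $\kappa\vartheta>a/p$, in the second because $w<p$. Hence $[d]$ is bounded on $\mathcal L_N$. Also $P_j\lambda\to\lambda$ in $L_1$ as $j\to-\infty$, and $P_j\lambda\to0$ uniformly as $j\to\infty$. It follows that $\lambda=\sum|Q|^{-1}d_Q\cdot\psi_Q$ in $L_p$, and that $\mathcal F(M,q,L)$ is bounded in $L_p$.

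For later use, let $\Theta_k$ be the set of pairs $(M,q)$ with $M\le k$ and $p(M+m/q)\le2M+m-1/k$. It is compact in $(M,1/q)$. The constants above and in the next two lemmas, including $\gamma$ and $\delta$, may therefore be chosen the same throughout $\Theta_k$.

**LEMMA 1.** *There are $\gamma\in(1/2,1)$ and $\delta>0$ with the following property. For $T\ge1$ and $Q\in\mathcal D_j$, put*

$$T_j=T2^{\delta|j|},\qquad\tau_Q=(T_j+\Lambda_Q)^\gamma,\qquad t_Q=\min(|d_Q|,\tau_Q).$$

*Then for $\lambda\in\mathcal L_N$, with $C$ independent of $T$ and $j$,*

$$2^{-ja}\sum_{Q\in\mathcal D_j,\ \Lambda_Q>0}\max(\Lambda_Q,\Lambda_Q^{-1})^\delta\,t_Q^p\le CT^pN2^{-\delta|j|}.$$

PROOF. For $w'=w\pm\eta$ write $u'=p-w'$ and $v'=1-w'/q$. By (2.5) we can choose $\eta>0$, $\gamma$ and $\delta$ so that, for both signs,

$$0<w'<q,\qquad u'\ge v'+\delta,\qquad \gamma u'\le v'-\delta,\qquad (p+1)\delta\le\kappa\eta .$$

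Since $t_Q\le CT_j\min(\Lambda_Q,\Lambda_Q^\gamma)$,

$$t_Q^p\le|d_Q|^{w'}t_Q^{u'}\le CT_j^p|d_Q|^{w'}\Lambda_Q^{v'}\min(\Lambda_Q,\Lambda_Q^{-1})^\delta .$$

By Hölder's inequality and (2.6), $\sum_{\mathcal D_j}|d_Q|^{w'}\Lambda_Q^{v'}\le C2^{j\kappa w'}N$. Now use $a=\kappa w$, taking $w'=w-\eta$ for $j\ge0$ and $w'=w+\eta$ for $j<0$. ∎

Let $Y_Q=\Pi(Q)$ and $Z_Q=\int\psi_Q\,d\Pi$. Define

$$\hat d_Q=Z_Q\,1\{|Z_Q|>(T_j+Y_Q)^\gamma\},\qquad \bar\lambda=\sum_Q|Q|^{-1}\hat d_Q\cdot\psi_Q.\tag{2.8}$$

The sum has finitely many nonzero terms. Thresholds which grow away from a critical level go back to Delyon and Juditsky [6], and thresholds depending on the local mass appear in [14] and [19].

**LEMMA 2.** *Let $N\ge1$ and $\lambda\in\mathcal L_N$. Then $|\hat d_Q-d_Q|\le3t_Q+U_Q$, where $U_Q\ge0$ and, for every $r$,*

$$\mathrm E[U]^p\le CN/T,\qquad \mathrm P\{[U]^p>CN/T\}\le C_{r,T}N^{-r}.$$

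*The constant $C$ does not depend on $T$ or $r$.*

PROOF. We drop the index $Q$. Let $A$ be the event that $|Z-d|\le\tau/4$ and $|Y-\Lambda|\le\tau/4$. On $A$ the threshold lies between $3\tau/4$ and $5\tau/4$. If $|d|\le\tau/2$, then $\hat d=0$ on $A$. Otherwise $|\hat d-d|\le3\tau/2\le3t$ on $A$. So we may take $U=C(Y+\Lambda)1_{A^c}$.

We claim that for all $r,l\ge1$,

$$\mathrm EU^r\le C_{r,l}\,\Lambda\,T_j^{-l}.\tag{2.9}$$

Bernstein's inequality for Poisson integrals gives $\mathrm P(A^c)\le C\exp\{-c(T_j+\Lambda)^{2\gamma-1}\}$. For $\Lambda\ge1$, (2.9) follows by the Cauchy–Schwarz inequality. For $\Lambda<1$, the event $A^c$ implies $Y+1\ge cT_j^\gamma$. Then (2.9) follows from the bound $\mathrm E(Y+\Lambda)^r(Y+1)^{l/\gamma}\le C_{r,l}\Lambda$.

Put $W_Q=2^{-ja}U_Q^p$ and $V_j=\sum_{\mathcal D_j}W_Q$. Taking $l$ large in (2.9), we get

$$\sum_{\mathcal D_j}\mathrm EW_Q^r\le C_rNT^{-1}2^{-r|j|}.$$

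The case $r=1$ and Minkowski's inequality give the first assertion.

The $W_Q$ of one level are independent. Rosenthal's inequality [20] gives

$$\mathrm E|V_j-\mathrm EV_j|^{2r}\le C_r\Big\{\Big(\sum\mathrm EW_Q^2\Big)^r+\sum\mathrm EW_Q^{2r}\Big\}\le C_rN^r2^{-2r|j|}.$$

Thus $V_j-\mathrm EV_j>NT^{-1}2^{-|j|/2}$ has probability at most $C_{r,T}N^{-r}2^{-r|j|}$. Summing over $j$ gives the second assertion. ∎

PROOF OF THEOREM 1. Lemmas 1 and 2 with $T=1$, together with (2.7), give $\rho(N)\le CN$ for $N\ge1$. We next show that

$$\rho(N_1+N_2)\ge\rho(N_1)+\rho(N_2).\tag{2.10}$$

Fix $N$. An estimate whose norm exceeds $2\sup_{\mathcal L_N}\|\lambda\|_p$ is improved by replacing it with zero, so we impose this bound. Let $\mathrm P_0$ be the law of a Poisson process with an everywhere positive integrable intensity. It dominates the model. The bounded estimators form a convex, weakly compact subset of $L_p(\mathrm P_0\times dx)$. Each risk is convex and, by Fatou's lemma, lower semicontinuous in norm, hence also weakly.

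Fan's theorem [9] permits the interchange of infimum and supremum for a function which is convex and lower semicontinuous on a compact convex set in one variable, and concave in the other. Hence $\rho(N)$ is the supremum of the Bayes risks of finitely supported priors on $\mathcal L_N$.

These priors may be taken to charge only compactly supported intensities. Indeed, multiply $\lambda$ by a smooth cutoff $\chi(\cdot/R)$ with $0\le\chi\le1$, and renormalize the mass to $N$. By (2.4) and Leibniz's rule, the seminorm is then at most $(1+o(1))N^{1/q}$ as $R\to\infty$. A mass-preserving dilation with ratio tending to one brings the function back into $\mathcal L_N$. The result tends to $\lambda$ in $L_1$ and in $L_p$. The Poisson laws then converge in total variation and the losses converge uniformly, so the Bayes risks converge.

Take such priors for $N_1$ and $N_2$, and translate them so that their intensities live on disjoint balls. Draw $\lambda_1$ and $\lambda_2$ independently. Then $\lambda_1+\lambda_2\in\mathcal L_{N_1+N_2}$, also when $q=\infty$. The points in one ball are independent of the intensity and the points in the other. The Bayes risk is therefore at least the sum of the two Bayes risks, which proves (2.10).

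Since $\rho$ is nonnegative and superadditive, Fekete's lemma gives $\rho(N)/N\to\sup_N\rho(N)/N$. This limit is finite, and it equals $c_*$ by (2.3).

To return to a fixed sample size, let $N_\pm=n\pm n^{2/3}$. A sample of size $n$ supplies a Poisson sample of mean $N_-$, and a Poisson sample of mean $N_+$ supplies a sample of size $n$, except with probability $O(\exp(-cn^{1/3}))$. In the exceptional case use the estimate zero. Here and below, auxiliary randomization can be removed by Jensen's inequality. Thus

$$R^*_{N_+}-o(n^{-s})\le R_n\le R^*_{N_-}+o(n^{-s}),$$

and (2.1) follows.

Finally, a Poisson sample is empty with probability $e^{-N}$, and the estimate is then a fixed function $g$. As $|y|\to\infty$, $\|g-f(\cdot-y)\|_p^p\to\|g\|_p^p+\|f\|_p^p$. Hence $R_N^*(M,q,1)\ge e^{-N}G$. Take $N=s$. ∎

*Remark 1.* In the Poisson model the asymptotic constant is also the best nonasymptotic one: $R^*_N\le c_*L^wN^{-s}$ for every $N>0$. As an example of (2.1), the minimax mean integrated squared error for $L$-Lipschitz densities on the line is asymptotic to $c_*(L/n)^{1/2}$.

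## 3. Adaptive $L_p$-efficiency

We show that under (1.3) the $L_p$ distance from $f$ to a given function can be estimated with an error of smaller order than the minimax error of estimating $f$. Only a vanishing fraction of the sample is needed. This gives the following selection rule.

**THEOREM 2.** *Fix $m$ and $p>1$. There are integers $n'=o(n)$ and a rule with the following property. Given $n'$ observations and a list $\mathcal G$ of at most $n^5$ functions of $L_p$ norm at most $n$, the rule selects $\hat g\in\mathcal G$, possibly with randomization. For each $(M,q)$ satisfying (1.3) and each $L>0$,*

$$\{\mathrm E\|\hat g-f\|_p^p\}^{1/p}\le(1+o(1))\min_{g\in\mathcal G}\|g-f\|_p+o(n^{-s/p}),\tag{3.1}$$

*uniformly in $\mathcal G$ and in $f\in\mathcal F(M,q,L)$. The rule does not depend on $M$, $q$ or $L$.*

Where the points are dense, the error of (2.8) will be negligible. Where they are sparse, we estimate the contribution to the distance by polynomial approximation. This device for nonsmooth functionals is due to Lepski, Nemirovski and Spokoiny [18]; see Jiao, Han and Weissman [13] for Poisson counts.

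Let $e=(e_0,\dots,e_J)$, with $e_0=1$, be an orthonormal basis of the polynomials of degree less than $k$ on the unit cube. For an intensity $\mu$ on that cube put $z=\int e\mu$. This vector lies in the cone $\mathcal C=\{z:|z|\le z_0\sup|e|\}$, and $z_0$ is the total mass.

**LEMMA 3.** *Let $\mathcal H$ be a uniformly Lipschitz family of functions on $\mathcal C$. Suppose that each $\Phi\in\mathcal H$ is constant on $\{z_0\ge B\}$ and satisfies*

$$|\Phi(z)-\beta_\Phi\cdot z|\le Bz_0^{\min(p,2)}\quad\text{for }z_0\le1,$$

*where $B$ is fixed and $|\beta_\Phi|\le B$. For each $\varepsilon>0$ there are uniformly bounded statistics $\xi_\Phi$ of a Poisson process on the unit cube, vanishing on the empty configuration, such that for every intensity $\mu$,*

$$|\mathrm E_\mu\xi_\Phi-\Phi(z)|\le\varepsilon\min(z_0,1).$$

PROOF. Let $x_1,\dots,x_Y$ be the points. For $l\ge1$, the function $\exp(-z_0)z_{i_1}\cdots z_{i_l}$ is the mean of the bounded statistic

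$$1\{Y=l\}\sum_\sigma e_{i_1}(x_{\sigma(1)})\cdots e_{i_l}(x_{\sigma(l)}),$$

where $\sigma$ runs over permutations. Also $1-\exp(-z_0)$ is the mean of $1\{Y\ge1\}$. Let $\Phi_\infty$ be the value of $\Phi$ on $\{z_0\ge B\}$. It remains to treat

$$\Psi(z)=\Phi(z)-\Phi_\infty\{1-\exp(-z_0)\}-\exp(-z_0)(\beta_\Phi\cdot z-\Phi_\infty z_0).$$

The functions $\Psi(z)(1+z_0)/z_0$ tend to zero at the origin and at infinity, uniformly on $\mathcal H$. They are equicontinuous elsewhere. So they form a relatively compact subset of $C_0(\mathcal C)$.

The functions $(1+z_0)\exp(-z_0)P(z)$, with $P$ a polynomial, are dense in $C_0(\mathcal C)$. Indeed, suppose that a finite signed measure $\nu$ annihilates them. Then $(1+z_0)\exp(-z_0)\nu$ has all moments zero. It has an exponential moment, because $|z|\le Cz_0$. Hence $\nu=0$.

Consequently there is a finite list of polynomials such that each $\Psi$ is within $\varepsilon z_0/(1+z_0)$ of $z_0\exp(-z_0)P(z)$ for some $P$ in the list. Take the first such $P$ and combine the statistics above. ∎

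**LEMMA 4.** *Fix $k$ and $\varepsilon\in(0,1)$. For $g\in L_p$ there is a statistic $D(g)\ge0$, based on two independent Poisson processes with intensity $\lambda$, such that for every $r$,*

$$\mathrm P\big\{\,|D(g)-\|g-\lambda\|_p|>\varepsilon(N^{1/p}+\|g-\lambda\|_p)\big\}\le C_{r,k,\varepsilon}N^{-r}.$$

*This holds for all $g$, all $N\ge1$, all $(M,q)\in\Theta_k$ and all $\lambda\in\mathcal L_N$. The statistic does not depend on $(M,q)$.*

PROOF. We use three parameters $T\ge1$, $b\ge1$ and $i\ge1$. Call the cubes of $\mathcal D_{-i}$ cells, write $P=P_{-i}$, and let $\|\cdot\|_Q$ be the norm of $L_p(Q)$. Compute $\bar\lambda$ from the first process. By Lemma 2, $\hat d_Q-d_Q=t'_Q+U'_Q$ with $|t'_Q|\le3t_Q$ and $|U'_Q|\le U_Q$. Define

$$\Delta_0=\sum_{j>-i}\ \sum_{Q\in\mathcal D_j,\ \Lambda_Q<b}|Q|^{-1}t'_Q\cdot\psi_Q,\qquad \Delta_1=\bar\lambda-\lambda-\Delta_0 .$$

Let $\Delta_2$ equal $\lambda-P\lambda$ on cells of mass at most $2b$, and zero elsewhere.

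The function $\Delta_0$ vanishes on every cell of mass at least $b$, and $|\Delta_0|\le Cb2^{im}$. A cube of mass at most $2b$ has $|d_Q|\le Cbt_Q$, since $\tau_Q\ge1$. By (2.7) and Lemma 1,

$$\|\Delta_1\|_p\le C[U]+CTN^{1/p}(b^{-\delta/p}+2^{-\delta i/p}),\qquad \|\Delta_2\|_p\le CbTN^{1/p}2^{-\delta i/p}.$$

Choose $T$, then $b$, then $i$ large. Outside the exceptional event of Lemma 2 we then have

$$\|\Delta_1\|_p+\|\Delta_2\|_p\le\varepsilon N^{1/p}.\tag{3.2}$$

From now on constants may depend on $T,b,i$. We condition on the first process and assume (3.2).

There is a fixed $A$ such that $\|P\lambda\|_Q+\|\Delta_0\|_Q\le A$ on all cells of mass at most $2b$. Let $\chi$ equal one on $[0,b]$, zero on $[2b,\infty)$, and be linear in between. On each cell $Q$ define the unobservable function

$$\lambda^\circ=\begin{cases}\chi(\Lambda_Q)P\lambda+(1-\chi(\Lambda_Q))\bar\lambda,&\|\bar\lambda\|_Q\le2A,\\ \bar\lambda,&\|\bar\lambda\|_Q>2A.\end{cases}$$

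We claim that $\|\lambda^\circ-\lambda\|_Q\le2(\|\Delta_1\|_Q+\|\Delta_2\|_Q)$. If $\Lambda_Q\ge b$, then $\lambda^\circ-\lambda$ is a convex combination of $\Delta_1$ and $-\Delta_2$. If $\Lambda_Q<b$ and $\|\bar\lambda\|_Q\le2A$, it equals $-\Delta_2$. In the remaining case it equals $\Delta_0+\Delta_1$, and the identity $\bar\lambda=P\lambda+\Delta_0+\Delta_1+\Delta_2$ gives $\|\Delta_1+\Delta_2\|_Q>A\ge\|\Delta_0\|_Q$. This proves the claim, and therefore

$$\|\lambda^\circ-\lambda\|_p\le2\varepsilon N^{1/p}.\tag{3.3}$$

We now estimate $S=\|\lambda^\circ-g\|_p^p$ from the second process. Map each cell $Q$ onto the unit cube, and let $z_Q\in\mathcal C$ be the moment vector of the image intensity. On $Q$, the function $\lambda^\circ$ is a known function of $z_Q$. This map from $\mathcal C$ to $L_p(Q)$ has uniformly bounded Lipschitz constant and uniformly bounded oscillation. It is affine for $z_0\le b$ and constant for $z_0\ge2b$. Thus $S=\sum_Q\Phi_Q(z_Q)$, where the functions $\Phi_Q=\|\lambda^\circ-g\|_Q^p$ are known.

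Put $\sigma_Q=1+\Phi_Q(0)^{1-1/p}$. The functions $(\Phi_Q-\Phi_Q(0))/\sigma_Q$ satisfy the hypotheses of Lemma 3 with fixed constants. To see this, note that the derivative of $\|\cdot\|_Q^p$ at $x$ has norm $p\|x\|_Q^{p-1}$. The remainder of its linear expansion, for an increment $y$, is at most $C\|y\|_Q^p$ if $p\le2$, and at most $C(\|x\|_Q^{p-2}\|y\|_Q^2+\|y\|_Q^p)$ if $p>2$.

Let $\xi_Q$ be the statistics given by Lemma 3 with accuracy $\varepsilon'$, and set

$$\hat S=\sum_Q\{\Phi_Q(0)+\sigma_Q\xi_Q\}.$$

The sum is finite, since $\bar\lambda,g\in L_p$ and only finitely many cells are occupied. As $\sigma_Q\le C(1+\Phi_Q(z_Q))^{1-1/p}$, we have

$$\sum_Q\sigma_Q\min(\Lambda_Q,1)\le C(N+S),\qquad \max_Q\sigma_Q\le C(N+S)^{1-1/p}.$$

Choose $\varepsilon'$ so that $|\mathrm E\hat S-S|\le\varepsilon^p(N+S)/2$. The variables $\sigma_Q\xi_Q$ are independent and bounded by $C(N+S)^{1-1/p}$. Since $\xi_Q$ vanishes when $Q$ is empty, their total variance is at most $C(N+S)^{2-1/p}$. Bernstein's inequality gives

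$$\mathrm P\{|\hat S-S|>\varepsilon^p(N+S)\}\le2\exp(-cN^{1/p}).$$

Let $D(g)=\max(\hat S,0)^{1/p}$. Outside the exceptional events, $|D(g)-S^{1/p}|\le\varepsilon(N^{1/p}+S^{1/p})$. With (3.3), this proves the lemma with $5\varepsilon$ in place of $\varepsilon$, which suffices. ∎

PROOF OF THEOREM 2. Fix $k\ge8$, and put $\varepsilon=1/k$ and $N=n/k$. From $2\lceil2N\rceil$ observations draw two independent Poisson samples of mean $N$. This fails with exponentially small probability, and in that case we select the first member of $\mathcal G$.

For each power of two $h\in[n^{-2},n]$, apply Lemma 4 after the change of scale (2.2), and transform back. Call the result $D_h(g)$, and put

$$r_h=(N^{1-p}h^{-a})^{1/p},\qquad I_h(g)=\{x\ge0:\ |D_h(g)-x|\le\varepsilon(r_h+x)\}.$$

Following Lepski's method [17], intersect these intervals in increasing order of $h$ for as long as the intersection is nonempty. Let $D^*(g)$ be the least point of the last nonempty intersection. Let $\hat g$ minimize $D^*$ over $\mathcal G$.

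Suppose that $(M,q)\in\Theta_k$, $1/k\le L\le k$ and $f\in\mathcal F(M,q,L)$. Let $h_0$ be the largest power of two not exceeding $h_*$. For large $n$ it lies in $[n^{-2},n]$. By Lemma 4 and a union bound, $\|g-f\|_p\in I_h(g)$ for all $g\in\mathcal G$ and all $h\le h_0$, except with probability smaller than every power of $1/n$.

Outside this exceptional event, both $D^*(g)$ and $\|g-f\|_p$ belong to $I_{h_0}(g)$. Any two points $x,y$ of that interval satisfy $(1-\varepsilon)x\le(1+\varepsilon)y+2\varepsilon r_{h_0}$. Using this twice gives

$$\|\hat g-f\|_p\le(1+C\varepsilon)\min_{\mathcal G}\|g-f\|_p+C\varepsilon r_{h_0}$$

with an absolute constant $C$. Also $r_{h_0}^p\le2^aL^wN^{-s}$, and $s/p<1/2$ by (2.5). On the exceptional event the distance is at most $n+\|f\|_p$. Hence there is $n_k$ such that for $n\ge n_k$,

$$\{\mathrm E\|\hat g-f\|_p^p\}^{1/p}\le(1+C/k)\min_{\mathcal G}\|g-f\|_p+Ck^{-1/2}(L^wn^{-s})^{1/p}.$$

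Here $C$ depends only on $p$ and $m$, and $n_k$ is the same for all the classes just considered. Let $k=k(n)\to\infty$ so slowly that $n\ge n_{k(n)}$. This gives (3.1), with $n'=2\lceil2n/k(n)\rceil=o(n)$. ∎

**THEOREM 3.** *Fix $m$ and $p>1$. There is one sequence of estimators which is $L_p$-efficient on $\mathcal F(M,q,L)$ for every integer $M\ge1$ and every $q\in[1,\infty]$ satisfying (1.3), and for every $L>0$.*

PROOF. Let $n_1=n-n'$ and $t=\exp(-\log^2n)$. Let $\varphi$ be a smooth compactly supported pdf, and $\varphi_t=t^{-m}\varphi(\cdot/t)$. Adding independent noise to the first $n_1$ observations gives a sample from $f_t=f*\varphi_t$.

Consider all triples $(M,q',L')$ satisfying (1.3) with

$$M\le n,\qquad 1/q'\in\{0,1/n,\dots,1\},\qquad L'\in\{1/n,2/n,\dots,n\}.$$

For each triple take an estimator whose maximal risk is within $n^{-p}$ of $R_{n_1}(M,q',L')$, and apply it to the perturbed sample. Replace the result by zero if its norm exceeds $n$. On a fixed class, this replacement can only decrease the loss when $n$ is large. Select from the resulting list by Theorem 2, using the other $n'$ observations.

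Now fix $(M,q,L)$. We first note that

$$\|f_t-f\|_p=o(1/n)\tag{3.4}$$

uniformly on $\mathcal F(M,\tilde q,2L)$, for $1/\tilde q$ near $1/q$. Indeed, $\|f_t-f\|_{\tilde q}\le Ct$ by (2.4). Moreover $f_t-f$ is bounded in $L_1$, and in $L_{p'}$ for some $p'>p$ which still satisfies (1.3). Interpolation bounds $\|f_t-f\|_p$ by a constant times a fixed positive power of $t$.

Choose $q'$ in the grid with $|1/q'-1/q|\le1/n$, taking $q'=q$ if $q$ is $1$ or $\infty$. Convolution with $\varphi_t$ does not increase any of the seminorms, and

$$|f_t|_{M,1}+|f_t|_{M,\infty}\le Ct^{-M-m}.$$

Interpolate, with weight $O(1/n)$ on one of these two endpoints. Since $t^{O(1/n)}\to1$, the map $f\mapsto f_t$ sends $\mathcal F(M,q,L)$ into $\mathcal F(M,q',L')$ for a grid value $L'=L+o(1)$. In the same way it sends $\mathcal F(M,q',L')$ into $\mathcal F(M,q,L'')$ for some $L''=L+o(1)$.

The second inclusion and (3.4) give

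$$R_{n_1}(M,q',L')^{1/p}\le R_{n_1}(M,q,L'')^{1/p}+o(1/n).$$

The first inclusion, (3.4) and Theorem 1 now show that the candidate indexed by $(M,q',L')$ has maximal risk at most $(1+o(1))c_*L^wn^{-s}$ on $\mathcal F(M,q,L)$. Apply (3.1) conditionally on the list, and then Minkowski's inequality. ∎

## 4. Efficiency of the kernel method

In this section $1<q=p<2$. Let $\Gamma_n$ be the smallest maximal risk of a kernel estimator (1.1) on $\mathcal F(M,p,L)$, divided by $R_n(M,p,L)$. By scaling, $\Gamma_n$ does not depend on $L$.

**THEOREM 4.** (i) *If $M\ge3$, then $\liminf_n\Gamma_n>1$ for every $m$ and every $1<p<2$.*

(ii) *For every $M\ge1$ and $m\ge1$, we have $c_*\to1$ as $p\downarrow1$, and*

$$\lim_{p\downarrow1}\liminf_{n\to\infty}\Gamma_n=\lim_{p\downarrow1}\limsup_{n\to\infty}\Gamma_n=2 .$$

PROOF. Use the scale (2.2) with $N=n$ and $h=h_*$, and let $K_n$ now denote the rescaled kernel. The estimator is the sum of the translates of $K_n$ to $n$ independent points with pdf $\lambda/n$, where $\lambda\in\mathcal L_n$. Let $nr_n$ be its maximal risk. By Theorem 1, we must compare $r_n$ with $c_*$.

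Dilate $\lambda$ indefinitely, keeping its mass. Then $\|\lambda\|_p\to0$ and the points separate, so Fatou's lemma gives $\|K_n\|_p^p\le r_n$. Replacing $n$ by a Poisson number $n^*$ of mean $n$ changes the estimate by at most $|n^*-n|\,\|K_n\|_p$ in norm. If $\|K_n\|_p$ is bounded, the $p$th moment of this change is $O(n^{p/2})=o(n)$. We may therefore work with the Poisson estimator $K_n*\Pi$.

Suppose that $r_n\to r<\infty$ along a subsequence. Then for every nonnegative $g\in C_c^\infty$,

$$\limsup\|K_n*g-g\|_p^p\le r\,|g|_{M,p}^p.\tag{4.1}$$

To see this, let $|g|_{M,p}<1$ and take $\lambda=n^{1/p}g+(n-n^{1/p}\int g)\varphi_R$. For large $n$ and then large $R$, it belongs to $\mathcal L_n$. Both $\varphi_R$ and $K_n*\varphi_R$ tend to zero in $L_p$ as $R\to\infty$. By Jensen's inequality the risk is at least $\|K_n*\lambda-\lambda\|_p^p$, so (4.1) follows by homogeneity.

*Proof of (i).* Suppose that $r_n\to c_*$ along a subsequence. We may assume that $K_n\to K$ weakly in $L_p$. Then the bound in (4.1) holds for $K$.

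We first show that $K$ is negative on a set of positive measure. Take $g\ge0$ in $C_c^\infty$ with $\int g^2=1$, and put $H(y)=\int g(x)g(x-y)dx$. Apply (4.1) to $g(\cdot/R)$ and integrate the error against $g(\cdot/R)$. Hölder's inequality gives

$$\int K(y)H(y/R)\,dy=1+O(R^{-M}).$$

Suppose $K\ge0$. Since $0\le H\le1=H(0)$, letting $R\to\infty$ gives $\int K=1$. As $M\ge3$, it follows that

$$\int K(y)R^2\{1-H(y/R)\}\,dy\to0 .$$

But $R^2\{1-H(y/R)\}\to\frac12\int(y\cdot\nabla g)^2$, which is positive for $y\ne0$. This contradicts Fatou's lemma.

So $K$ has negative integral over some bounded set. By weak convergence and the bound on $\|K_n\|_p$, there are $\beta,B>0$ such that

$$E_n=\{y:|y|\le B,\ K_n(y)\le-\beta\}$$

has measure at least $\beta$ for large $n$.

Let $\pi_n$ be priors on $\mathcal L_n$ with Bayes risk $(c_*-o(1))n$, as in the proof of Theorem 1. For real $x$ and $y\ge0$ we have $|x-y|^p\ge|x_+-y|^p+x_-^p$. The estimator $(K_n*\Pi)_+$ cannot improve on the Bayes risk. Hence

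$$\int\mathrm E\|(K_n*\Pi)_-\|_p^p\,d\pi_n=o(n).\tag{4.2}$$

We shall contradict (4.2). Call $Q\in\mathcal D_j$ moderate if $|j|\le i$ and $1/b\le\Lambda_Q\le b$, and let $\nu(\lambda)$ be the number of moderate cubes. By Lemmas 1 and 2, we can fix $T$, $b$ and $i$ so that

$$\{\mathrm E\|\bar\lambda-\lambda\|_p^p\}^{1/p}\le\tfrac12(c_*n)^{1/p}+C\nu(\lambda)^{1/p}.$$

The first term covers $U$ and the cubes which are not moderate. The second uses $t_Q\le Cb$ for moderate cubes. Since $\bar\lambda$ cannot improve on the Bayes risk either, $\int\nu\,d\pi_n\ge c_1n$ for large $n$.

For a moderate cube $Q$, let $Q^*$ be the concentric cube of side $2^i+2B$. These cubes have bounded overlap. Hence for a large constant $A$, all but at most $c_1n/2$ moderate cubes satisfy

$$\int_{Q^*}\{|\nabla^M\lambda|^p+\mathrm E|K_n*\Pi-\lambda|^p\}\le A.$$

For such a cube, (2.4) gives $\int_{Q^*}\mathrm E|K_n*\Pi|^p\le C$.

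Let $S_x=\{y\in Q:x-y\in E_n\}$ and $\mu(x)=\int_{S_x}\lambda$. Then $\mu\le b$ and $\int_{Q^*}\mu\ge\beta/b$. By Markov's inequality there are constants $c_2$ and $A'$ such that, on a subset of $Q^*$ of measure at least $c_2$,

$$\mu(x)\ge c_2,\qquad\mathrm P\{K_n*\Pi(x)\le A'\}\ge\tfrac12 .$$

Fix an integer $l$ with $l\beta\ge A'+1$, and write $Y=\Pi(S_x)$. For such $x$, the multivariate Mecke formula [16] gives

$$\begin{aligned}&\mathrm E\big[Y(Y-1)\cdots(Y-l+1)\,1\{K_n*\Pi(x)\le-1\}\big]\\&\qquad=\int_{S_x^l}\mathrm P\Big\{K_n*\Pi(x)+\sum_{j=1}^lK_n(x-y_j)\le-1\Big\}\prod_{j=1}^l\lambda(y_j)\,dy_j\ \ge\ c_2^l/2 .\end{aligned}$$

The variable $Y$ is Poisson with mean at most $b$. The Cauchy–Schwarz inequality therefore gives $\mathrm P\{K_n*\Pi(x)\le-1\}\ge c_3$. Integrating in $x$ and summing over the cubes, we obtain

$$\mathrm E\|(K_n*\Pi)_-\|_p^p\ge c_4\{\nu(\lambda)-c_1n/2\}.$$

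This contradicts (4.2) and proves (i).

*Proof of (ii).* As $p\downarrow1$, both $s$ and $w$ tend to zero. By scaling, $G\ge\|\varphi\|_p^p/|\varphi|_{M,p}^w\to1$. Theorem 1 thus gives $\liminf c_*\ge1$.

For the reverse bound, fix $\varepsilon>0$ and let $p\le3/2$. Choose $i$, independently of $p$, so that $P=P_{-i}$ satisfies $\|\lambda-P\lambda\|_p\le\varepsilon N^{1/p}$ on $\mathcal L_N$. Let $\hat P$ be the unbiased projection estimate of $P\lambda$. On each $Q\in\mathcal D_{-i}$ use the estimate $\hat P\,1\{Y_Q\ge l\}$. If $l$ is large enough, independently of $p$, then

$$\mathrm E\big[\|\hat P-P\lambda\|_Q^p\,1\{Y_Q\ge l\}\big]\le\varepsilon^p\Lambda_Q .$$

Indeed, the left side is at most $C\Lambda_Q^{3/4}$ when $\Lambda_Q\ge1$, and at most $C\Lambda_Q/l$ on any bounded range of $\Lambda_Q$.

On $Q$ we also have $|P\lambda|\le\min(\lambda,C\Lambda_Q)+|\lambda-P\lambda|$, and $\int_Q\min(\lambda,C\Lambda_Q)^p\le(C\Lambda_Q)^{p-1}\Lambda_Q$. Minkowski's inequality now gives

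$$\{\rho(N)/N\}^{1/p}\le3\varepsilon+\Big[\sup_{\Lambda>0}(C\Lambda)^{p-1}\mathrm P\{\mathrm{Poisson}(\Lambda)<l\}\Big]^{1/p}.$$

The last term tends to one as $p\downarrow1$. Hence $c_*\to1$.

We next bound the kernel risk from below. Suppose that $r_n\to r\le2$ along a subsequence. Let $1/\varepsilon$ be an integer. Take a pdf $g\in C_c^\infty$ with $|g|_{M,p}\le\varepsilon$ for all $p\in[1,2]$. By (4.1),

$$\liminf\|K_n\|_p\ge\liminf\|K_n*g\|_p\ge\|g\|_p-2\varepsilon .$$

Let $\lambda$ be the sum of $n/\varepsilon$ disjoint translates of $\varepsilon g$. It belongs to $\mathcal L_n$. Move the translates apart indefinitely, and count only those which receive no point or one point. Fatou's lemma gives

$$r\ge\exp(-\varepsilon)\big[\varepsilon^{p-1}\|g\|_p^p+\{(1-\varepsilon)\|g\|_p-2\varepsilon\}_+^p\big].$$

The right side tends to 2 when $p\downarrow1$ and then $\varepsilon\to0$.

For the upper bound, take a bounded compactly supported $K$ with $\int K=1$, with vanishing moments of orders $1,\dots,M-1$, and with $\|K\|_1\le1+\varepsilon$. Such a kernel is obtained from a very narrow pdf by cancelling its small moments with small multiples of fixed functions. Contract $K$ until Taylor's formula gives $\|K*\lambda-\lambda\|_p\le\varepsilon|\lambda|_{M,p}$ for all $p$.

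For independent centered variables and $1\le p\le2$, von Bahr and Esseen [3] proved that $\mathrm E|\sum\zeta_j|^p\le2\sum\mathrm E|\zeta_j|^p$. Split $\Pi$ into independent identically distributed parts and let their number tend to infinity. For $p>1$ this yields

$$\mathrm E|K*\Pi(x)-K*\lambda(x)|^p\le2(|K|^p*\lambda)(x).$$

Therefore $\limsup r_n^{1/p}\le\varepsilon+2^{1/p}\|K\|_p$. The limit of the right side as $p\downarrow1$ is at most $2+3\varepsilon$. Since $c_*\to1$, this proves (ii). ∎

*Remark 2.* At $p=q=2$ on the line, a kernel estimator is $L_2$-efficient; see [21] and [5]. Part (i) shows that for $M\ge3$ this fails for every $p$ between 1 and 2. The bias forces the kernel to take negative values. With a bounded number of observations per window, the negative part of the estimate then carries a fixed share of the risk.

*Remark 3.* We have no closed formula for $c_*$, and we do not treat equality in the second condition of (1.3). The estimator of Theorem 3 is built from nearly minimax rules and is not proposed for computation. For $M=1,2$, Theorem 4 proves inefficiency of the kernel method only when $p$ is sufficiently near one.

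## REFERENCES

[1] Ahmad, I. A. (1982). $L_p$-consistency of multivariate density estimates, *Ann. Inst. Statist. Math.*, **34**, A, 457-466.

[2] Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators, *SIAM J. Math. Anal.*, **24**, 246-262.

[3] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, *Ann. Math. Statist.*, **36**, 299-303.

[4] Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax, *Z. Wahrsch. Verw. Gebiete*, **47**, 119-137.

[5] Dalelane, C. (2005). Exact oracle inequality for a sharp adaptive kernel density estimator, arXiv:math/0504382.

[6] Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators, *Appl. Comput. Harmon. Anal.*, **3**, 215-228.

[7] Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage, *Ann. Statist.*, **26**, 879-921. (An earlier use of product priors to characterize a minimax constant, in the Gaussian model.)

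[8] Efroimovich, S. Yu. and Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable, *Problems Inform. Transmission*, **18**, 175-189.

[9] Fan, K. (1953). Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.*, **39**, 42-47.

[10] Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality, *Ann. Statist.*, **39**, 1608-1632.

[11] Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $R^d$, *Probab. Theory Related Fields*, **159**, 479-543.

[12] Hasminskii, R. and Ibragimov, I. (1990). On density estimation in the view of Kolmogorov's ideas in approximation theory, *Ann. Statist.*, **18**, 999-1010.

[13] Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance, *IEEE Trans. Inform. Theory*, **64**, 6672-6706.

[14] Juditsky, A. and Lambert-Lacroix, S. (2004). On minimax density estimation on $R$, *Bernoulli*, **10**, 187-220.

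[15] Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation, *Bernoulli*, **5**, 1099-1118.

[16] Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*, Cambridge University Press.

[17] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, **35**, 454-466.

[18] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, **113**, 221-253.

[19] Reynaud-Bouret, P., Rivoirard, V. and Tuleau-Malot, C. (2011). Adaptive density estimation: a curse of support?, *J. Statist. Plann. Inference*, **141**, 115-139.

[20] Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, *Israel J. Math.*, **8**, 273-303.

[21] Schipper, M. (1996). Optimal rates and constants in $L_2$-minimax estimation of probability density functions, *Math. Methods Statist.*, **5**, 253-274.
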